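\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}

\begin{document}

\title{Warped Rao-Fisher metrics \\ from a single minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The present paper gives a short proof of a theorem of Said, Bombrun and Berthoumieu\,: an invariant location-scale model on an irreducible Riemannian symmetric space has a warped Rao-Fisher information metric. The known proof cuts the metric into blocks, and treats one block by geodesic symmetry and another by Schur's lemma. Here, both arguments are replaced by one. The largest possible multiple of the metric of the symmetric space is subtracted from the Rao-Fisher metric, and the remainder is found to depend only on the scale direction. In particular, the mixed location-scale term is never computed. The proof is self-contained, and its only tools are the chain rule, the existence of a minimum, and the Cauchy-Schwarz inequality. It applies unchanged to isotropy irreducible spaces which are not symmetric, and extends at once to products.
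\end{abstract}

\section{Introduction} \label{sec:intro}

Warped Riemannian metrics, whose systematic study goes back to~\cite{bishop}, describe a space built from rescaled copies of one Riemannian manifold $M$. On $\mathcal{M} = M\times(0\,,\infty)$, their length element reads
\begin{equation} \label{eq:intro}
 ds^2_{\scriptscriptstyle \mathcal{M}} \,=\, \alpha^2(\sigma)\,d\sigma^2 \,+\, \beta^2(\sigma)\,ds^2_{\scriptscriptstyle M}
\end{equation}
A familiar instance is the Rao-Fisher metric of the isotropic normal model on $\mathbb{R}^d$, where $\alpha^2 = 2d/\sigma^2$ and $\beta^2 = 1/\sigma^2$. Said, Bombrun and Berthoumieu~\cite{said} (Theorem 1) showed that this form is forced by symmetry. Precisely, if $M$ is an irreducible Riemannian symmetric space, every invariant location-scale model on $M$ has a Rao-Fisher metric of the form (\ref{eq:intro}), with explicit coefficients.

Their proof~\cite{said} (Section III and Appendix A) begins with transformation laws for the scale derivative and for the Riemannian gradient of the log-likelihood. These laws are then used in four calculations. The first removes the mixed term, by means of the geodesic symmetry. The second prepares the location block for Schur's lemma. The last two show that $\alpha$ and $\beta$ do not depend on location. No other complete proof seems to have appeared. An evident shortcut is to replace the transformation laws by the invariance of the Rao-Fisher metric itself. Even after this shortcut, the two blocks require two different arguments, and Schur's lemma still has to be proved or quoted.

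The idea of the present paper is to leave the metric in one piece, and to consider the best constant $\lambda$ in the inequality
\begin{equation} \label{eq:ineq}
 ds^2_{\scriptscriptstyle \mathcal{M}} \,\geq\, \lambda\,ds^2_{\scriptscriptstyle M}
\end{equation}
at a point of $\mathcal{M}$, where the left-hand side is now the Rao-Fisher metric. The vectors which give equality form an invariant subspace, and irreducibility forces this subspace to contain every location direction. A non-negative quadratic form which vanishes in every location direction is a multiple of $d\sigma^2$, and this is (\ref{eq:intro}).

The ingredients of this argument are classical. The invariance of the Rao-Fisher metric is a standard fact about transformation models. Recent accounts are~\cite{cheng} (Proposition 3.3) and, for the affine group,~\cite{nielsen} (Section 4). Subtracting an extremal multiple of one quadratic form from another is a textbook way of showing that an irreducible representation has only one invariant scalar product, up to a factor (for this statement, see~\cite{kn}, Appendix 5). Geometers also know that isometric actions with isotropy irreducible orbits lead to warped products, with the second factor chosen orthogonal to the orbits~\cite{zeghib} (Section 5),~\cite{kollross}. The contribution here is to carry out the textbook subtraction on the whole tangent space of $\mathcal{M}$, although this space is reducible and $ds^2_{\scriptscriptstyle M}$ is degenerate on it. Then, the work normally spent on Schur's lemma alone gives the entire metric, including the orthogonality of location and scale.

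Section \ref{sec:background} fixes notation. Section \ref{sec:theorem} states the theorem and gives its complete proof, which relies on none of the results just cited. Section \ref{sec:examples}, which is not needed for this proof, treats a model without geodesic symmetry, and models on product spaces.

\section{Background on warped metrics and isometries} \label{sec:background}

Let $M$ be a Riemannian manifold of positive dimension, with metric $Q$, and put $\mathcal{M} = M\times(0\,,\infty)$. The notation follows~\cite{said}. Tangent vectors at $z = (\bar{x},\sigma)$ are written $U = u_\sigma\,\partial_\sigma + u$ and $V = v_\sigma\,\partial_\sigma + v$, where $u_\sigma\,,v_\sigma$ are real numbers and $u,v \in T_{\bar{x}}M$. A metric $I$ on $\mathcal{M}$ is called warped if, for some positive functions $\alpha$ and $\beta$,
\begin{equation} \label{eq:warped}
 I_z(U,U) \,=\, \alpha^2(\sigma)\,u^2_\sigma \,+\, \beta^2(\sigma)\,Q(u,u)
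\end{equation}

Let $G$ be a group which acts transitively on $M$ by isometries. It acts on $\mathcal{M}$ and on its tangent vectors by
$$
 g\cdot z = (g\cdot\bar{x},\sigma) \hspace{1cm} g\cdot U = u_\sigma\,\partial_\sigma + g\cdot u
$$
where $g\cdot u$ stands for $dg_{\bar{x}}\,u$. For each $\bar{x} \in M$, the stabiliser $K_{\bar{x}} \subset G$ is assumed to have two properties,
\begin{subequations} \label{eq:hyp}
\begin{align}
\label{eq:irreducible} &\text{the only $K_{\bar{x}}$-invariant subspaces of $T_{\bar{x}}M$ are $\lbrace 0\rbrace$ and $T_{\bar{x}}M$} \\[0.1cm]
\label{eq:moves} &\text{no non-zero vector of $T_{\bar{x}}M$ is fixed by all of $K_{\bar{x}}$}
\end{align}
\end{subequations}
\textbf{Remark 1\,:} these assumptions cover the setting of~\cite{said} (Remark 4), where $M$ is an irreducible Riemannian symmetric space. Indeed, (\ref{eq:irreducible}) is the definition of irreducibility used there. If $\dim M \geq 2$, it implies (\ref{eq:moves}), because a non-zero fixed vector spans an invariant line. If $\dim M = 1$, then (\ref{eq:moves}) holds because, in that setting, $K_{\bar{x}}$ contains the geodesic symmetry, which sends $v$ to $-v$. \hfill$\blacksquare$

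\section{The Rao-Fisher metric of a location-scale model} \label{sec:theorem}

A location-scale model is a family of probability densities $p(x|z) = p(x|\bar{x},\sigma)$, indexed by $z \in \mathcal{M}$, with respect to the Riemannian volume of $M$. It is called invariant if
\begin{equation} \label{eq:invariance}
 p(g\cdot x|\,g\cdot z) \,=\, p(x|z) \hspace{1cm} \text{for all } g \in G
\end{equation}
Write $\ell(z)(x) = \log p(x|z)$, and let $\mathbb{E}_z$ be the expectation under $p(x|z)$. The Rao-Fisher metric of the model is
\begin{equation} \label{eq:rao}
 I_z(U,U) \,=\, \mathbb{E}_z\!\left[\left(d\ell(z)\,U\right)^2\right]
\end{equation}
As in~\cite{said}, it is understood that (\ref{eq:rao}) defines a Riemannian metric. Thus, the derivative exists almost surely, and $I_z$ is finite and positive definite (Remark 3 removes this last requirement). The gradient of $\ell(z)$ in the variable $\bar{x}$, with respect to $Q$, is denoted $\nabla_{\bar{x}}\,\ell(z)$.

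\begin{theorem} \label{th:warped}
under conditions (\ref{eq:hyp}) and (\ref{eq:invariance}), the Rao-Fisher metric has the warped form (\ref{eq:warped}), with
\begin{equation} \label{eq:coefficients}
 \alpha^2(\sigma) \,=\, \mathbb{E}_z\!\left[\left(\partial_\sigma\ell(z)\right)^2\right] \hspace{1cm}
 \beta^2(\sigma) \,=\, \frac{\mathbb{E}_z\,Q\left(\nabla_{\bar{x}}\,\ell(z),\nabla_{\bar{x}}\,\ell(z)\right)}{\dim M}
\end{equation}
Both expectations are independent of $\bar{x}$.
\end{theorem}
\vspace{0.1cm}
\noindent\textbf{Remark 2\,:} by Remark 1, this contains Theorem 1 of~\cite{said}. The version for homogeneous spaces was announced without proof in~\cite{gsi}, under (\ref{eq:irreducible}) alone. In dimension one, however, (\ref{eq:moves}) cannot be omitted. The normal densities on $\mathbb{R}$ with mean $\bar{x}+\sigma$ and variance $\sigma^2$ form a translation-invariant model, whose metric $\left((u+u_\sigma)^2 + 2u^2_\sigma\right)\!/\sigma^2$ has a mixed term. \hfill$\blacksquare$

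\vspace{0.15cm}
\noindent\textbf{Proof of Theorem \ref{th:warped}\,:} fix $z = (\bar{x},\sigma)$. Since $I_z$ is positive definite, the minimum
\begin{equation} \label{eq:min}
 \lambda \,=\, \min\left\lbrace\, I_z(U,U)\,;\; U \in T_z\mathcal{M}\,,\; Q(u,u) = 1 \,\right\rbrace
\end{equation}
is attained at some vector $V$. The theorem follows from two identities, valid for all $U \in T_z\mathcal{M}$ and $g \in G$,
\begin{subequations}
\begin{align}
\label{eq:proof1} I_z(U,U) \,&=\, I_{g\cdot z}(g\cdot U,g\cdot U) \\[0.1cm]
\label{eq:proof2} I_z(U,U) \,&=\, I_z(\partial_\sigma,\partial_\sigma)\,u^2_\sigma \,+\, \lambda\,Q(u,u)
\end{align}
\end{subequations}
\textit{Proof of (\ref{eq:proof1})\,:} differentiating the logarithm of (\ref{eq:invariance}) in the direction $U$ gives
$$
 \left(d\ell(g\cdot z)\,(g\cdot U)\right)(g\cdot x) \,=\, \left(d\ell(z)\,U\right)(x)
$$
Square this, multiply by (\ref{eq:invariance}), and integrate over $x$. Since $g$ preserves volume, the result is (\ref{eq:proof1}).

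\vspace{0.1cm}
\noindent\textit{Proof of (\ref{eq:proof2})\,:} by (\ref{eq:min}) and homogeneity, the quadratic form
$$
 D(U,U) \,=\, I_z(U,U) \,-\, \lambda\,Q(u,u)
$$
is non-negative. By the Cauchy-Schwarz inequality, its set of zeros is therefore its kernel $N = \lbrace U\,;\, D(U,\cdot) = 0\rbrace$. This subspace contains $V$, and it is $K_{\bar{x}}$-invariant by (\ref{eq:proof1}). Hence, for every $k \in K_{\bar{x}}\,$,
\begin{equation} \label{eq:difference}
 V - k\cdot V \,=\, v - k\cdot v \;\in\; N \cap T_{\bar{x}}M
\end{equation}
One of these vectors is non-zero, by (\ref{eq:moves}). The invariant subspace $N \cap T_{\bar{x}}M$ is then all of $T_{\bar{x}}M$, by (\ref{eq:irreducible}). Thus, the component $u$ of any vector $U$ lies in the kernel of $D$, and
$$
 D(U,U) \,=\, D(\partial_\sigma,\partial_\sigma)\,u^2_\sigma \,=\, I_z(\partial_\sigma,\partial_\sigma)\,u^2_\sigma
$$
which is (\ref{eq:proof2}).

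\vspace{0.1cm}
\noindent\textit{Proof of (\ref{eq:coefficients})\,:} the first coefficient in (\ref{eq:proof2}) is $\mathbb{E}_z[(\partial_\sigma\ell(z))^2]$, by (\ref{eq:rao}). For the second, sum (\ref{eq:proof2}) over a $Q$-orthonormal basis $(e_i)$ of $T_{\bar{x}}M$,
$$
 \lambda\,\dim M \,=\, \mathbb{E}_z\sum_i\left(d\ell(z)\,e_i\right)^2 \,=\, \mathbb{E}_z\,Q\left(\nabla_{\bar{x}}\,\ell(z),\nabla_{\bar{x}}\,\ell(z)\right)
$$
Finally, each $g \in G$ preserves $I$, $Q$ and $\partial_\sigma\,$, so both coefficients are the same at $z$ and at $g\cdot z$. As $G$ is transitive on $M$, they depend on $\sigma$ only. \hfill$\blacksquare$

\vspace{0.15cm}
\noindent\textbf{Remark 3\,:} formulae (\ref{eq:warped}) and (\ref{eq:coefficients}) remain true if $I_z$ is only positive semidefinite, except that $\alpha$ and $\beta$ may vanish. To see this, replace $I_z(U,U)$ by $I_z(U,U) + u^2_\sigma$ in (\ref{eq:min}) and in the proof of (\ref{eq:proof2}). The new form is invariant, and its minimum is attained because it is at least $u^2_\sigma\,$. The added term then cancels from the two sides of (\ref{eq:proof2}). \hfill$\blacksquare$

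\section{Examples\,: a skew model and product spaces} \label{sec:examples}

The proof of Theorem \ref{th:warped} does not ask for an isometry which reverses $v$, but only for one which moves $v$ and leaves the rest of $V$ alone. This section draws two consequences.

\subsection{A model without geodesic symmetry}

Let $M = \mathbb{R}^2$, and let $G$ be generated by the translations and the rotation of angle $2\pi/3$. This rotation preserves no line, so (\ref{eq:hyp}) holds. Let $f$ be the equal mixture of three normal densities with identity covariance, centred at the cube roots of unity, and put
$$
 p(x|\bar{x},\sigma) \,=\, \sigma^{-2}\,f\left((x-\bar{x})/\sigma\right)
$$
This model satisfies (\ref{eq:invariance}), and (\ref{eq:rao}) is finite because $\Vert\nabla\log f(y)\Vert \leq \Vert y\Vert + 1$. Since $f$ is not even, the model is not invariant under geodesic symmetries, so these cannot be used to remove the mixed term. Still, Theorem \ref{th:warped} and Remark 3 give $I_z(U,U) = \left(a\,u^2_\sigma + b\,\Vert u\Vert^2\right)\!/\sigma^2$, where
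$$
 a \,=\, \int_{\mathbb{R}^2}\left(2 + \langle y,\nabla\log f(y)\rangle\right)^2 f(y)\,dy \hspace{1cm}
 b \,=\, \frac{1}{2}\int_{\mathbb{R}^2}\Vert\nabla\log f(y)\Vert^2\,f(y)\,dy
$$
Both constants are positive, since neither of the continuous integrands vanishes identically.

\subsection{Models on product spaces}

Let $M = M_1\times\ldots\times M_r$ be a Riemannian product, and let $G = G_1\times\ldots\times G_r\,$. Instead of assuming (\ref{eq:hyp}) for $M$, assume that each $G_q$ acts transitively on $M_q$ by isometries, and satisfies (\ref{eq:hyp}) there. Write $u = u_1+\ldots+u_r$ with $u_q \in T_{\bar{x}_q}M_q\,$.

\begin{proposition} \label{prop:product}
for any model on $M$ which satisfies (\ref{eq:invariance}), the Rao-Fisher metric has the multiply-warped form
\begin{equation} \label{eq:product}
 I_z(U,U) \,=\, \alpha^2(\sigma)\,u^2_\sigma \,+\, \sum^r_{q=1}\beta^2_q(\sigma)\,Q(u_q,u_q) \hspace{1cm}
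 \beta^2_q(\sigma) \,=\, \frac{\mathbb{E}_z\,Q\left(\nabla_{\bar{x}_q}\ell(z),\nabla_{\bar{x}_q}\ell(z)\right)}{\dim M_q}
\end{equation}
where $\alpha$ is given by (\ref{eq:coefficients}).
\end{proposition}
\vspace{0.1cm}
\noindent\textbf{Proof\,:} identity (\ref{eq:proof1}) holds as before. Let $\lambda_q$ be the minimum of $I_z(U,U)$ subject to $Q(u_q,u_q) = 1$, and let $V$ attain it. For $k$ in the stabiliser of $\bar{x}_q$ in $G_q\,$, the difference (\ref{eq:difference}) becomes $V - k\cdot V = v_q - k\cdot v_q\,$. The proof of (\ref{eq:proof2}) then shows that $T_{\bar{x}_q}M_q$ lies in the kernel of $I_z(U,U) - \lambda_q\,Q(u_q,u_q)$. It also lies in the kernel of $Q(u_j,u_j)$ for $j \neq q$. Consequently, the kernel of
$$
 I_z(U,U) \,-\, \sum^r_{j=1}\lambda_j\,Q(u_j,u_j)
$$
contains every $T_{\bar{x}_q}M_q\,$, and this form equals $I_z(\partial_\sigma,\partial_\sigma)\,u^2_\sigma\,$. Summing over an orthonormal basis of $T_{\bar{x}_q}M_q$ gives $\lambda_q = \beta^2_q\,$. The coefficients are independent of $\bar{x}$, by (\ref{eq:proof1}) and transitivity. \hfill$\blacksquare$

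\vspace{0.15cm}
\noindent\textbf{Remark 4\,:} a statement of this kind was anticipated in~\cite{gsi} (Remark c). For the Riemannian Gaussian model, (\ref{eq:product}) was obtained in~\cite{said} (Proposition 3) by an additional argument, based on the independence of the components of the observation $x$. Proposition \ref{prop:product} does not require this independence. \hfill$\blacksquare$

\end{document}
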